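# How Much Entropy Does Propensity Score Trimming Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trimmed causal effects are commonly made estimable by smoothing the trimming indicator, so that the target population is selected at random. Branson, Kennedy, Balakrishnan and Wasserman measure this randomness by its entropy and set it by a rule of thumb. We ask how much entropy is necessary when the trimming rule can be chosen freely, provided it does not use outcomes. No deterministic rule that responds to the propensity score yields a pathwise differentiable effect throughout the nonparametric model. For rules that select on the value of the propensity score, the product of entropy and efficiency bound has a sharp lower limit, attained by a quantile threshold with an explicit smoothed indicator. We then find the minimax error, optimized over both rules and estimators, when the entropy is at most $H$ and the nuisance functions are estimated with error $\delta$. Over all rules it is of order $n^{-1/2}+\delta^2/\max(H,\delta)$. For score-based rules it is of order $(n\tilde H)^{-1/2}+\delta^2/\tilde H^2$, with $\tilde H=\max(H,\delta^{2/3})$. Thus root-$n$ estimation with nonparametric nuisance estimators needs entropy of order $\sqrt n\,\delta^2$, and this amount suffices.

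## 1 Introduction

We study the choice of target population when the effect of a continuous treatment is estimated under weak positivity. Trimming removes subjects whose propensity score is small, but the resulting effect has no efficient influence function (EIF). Branson et al. (2023), building on Yang and Ding (2018), recover an EIF by smoothing the trimming indicator. They interpret the smoothed indicator as a probability of selection and suggest tuning it so that the selection entropy is near 0.05 bits. They also point out that this choice does not optimize any measure of error.

Entropy is a real cost, since it measures how far the target population is from being a definite set of subjects. It is natural to ask how much of this cost is unavoidable. Studying one smoother cannot answer that question. A different smoother, a data-dependent threshold, or a rule that does not threshold the score at all might give the same precision with less entropy, or with none.

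We answer the question by optimizing over trimming rules. First, zero entropy is incompatible with pathwise differentiability, unless the population is fixed in advance. Second, among rules that select on the value of the score, we find the best constant in the trade-off between entropy and efficiency. The quantile threshold of Branson et al. turns out to be optimal, and their Normal smoother is about 7% from optimal. Third, we find the minimax error for every small entropy budget, both for score-based rules and for all rules. The two answers differ polynomially. In particular, some rules have arbitrarily small entropy and a uniformly bounded efficiency bound, but no rule with small entropy avoids sensitivity to nuisance estimation.

Section 2 defines trimming rules and their error. Section 3 treats efficiency bounds, and Section 4 treats minimax error. Section 5 concludes. Proofs are in the Supplementary Material.

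### 1.1 Related Work

Crump et al. (2009), Li et al. (2018) and Khan and Ugander (2022) choose the target population for precision. Their criteria concern the variance due to outcome noise. We study the variance and bias due to not knowing who belongs to the population, which dominate when entropy is small. Smoothed trimming indicators are also used by McClean et al. (2024) and Susmann et al. (2025).

For a given hard threshold, Chen and Gao (2026) obtain minimax rates for integrals over level sets under Hölder smoothness, and Munch and Gerds (2026) study level-set probabilities. We instead use the structure-agnostic framework of Balakrishnan et al. (2023), where only the accuracy of the nuisance estimators is assumed. Jin and Syrgkanis (2025) show that first-order debiasing is rate-optimal in this framework for a broad class of smooth functionals. Each of these results concerns a specified estimand. Our lower bounds hold for every trimmed estimand within an entropy budget, and the minimax bounds do not even require the rule to be continuous. We know of no earlier bounds of this kind.

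Several proof ideas are borrowed. Theorem 1 uses the classical non-differentiability of indicator-valued curves in $L_1$ (Diestel and Uhl, 1977). The last step of Theorem 2 is the inequality of Modica and Mortola (1977). Random signs on fine strata follow Robins and Ritov (1997), and our rotation argument adapts one used for noise sensitivity by Kindler and O'Donnell (2012). Proposition 1 is in the spirit of purification (Dvoretzky et al., 1951) and of Lipschitz retractions in infinite dimensions (Benyamini and Sternfeld, 1983).

## 2 Setup and Causal Estimands

### 2.1 Notation

We observe $n$ independent copies of $(X,A,Y)$, where $X$ is uniform on $[0,1]^d$, $A$ is a continuous treatment, and $Y\in[0,1]$. The propensity score $\pi(u|x)$ is the conditional density of $A$, and $\mu(x,u)=\mathbb E[Y\mid X=x,A=u]$. Sample averages are denoted by $\mathbb P_n$.

Fix a treatment value $a$ and a window $W=[a-h/2,a+h/2]$, with box kernel $K(u)=\mathbb I(u\in W)/h$. Let $\nu$ be the uniform distribution on $\Omega=[0,1]^d\times W$. We view $\pi$ and $\mu$ as random variables on $(\Omega,\nu)$, and write $\langle g\rangle=\int g\,d\nu$ and $\|g\|_p$ for the $L_p(\nu)$ norm. Binary entropy is
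$$\operatorname{ent}(p)=-p\log_2p-(1-p)\log_2(1-p).$$

### 2.2 Trimming Rules

We call the restriction of $\pi$ to $\Omega$ a *design*. Let $\Pi$ be the set of designs with $0\le\pi\le B$, where $hB\le1/2$. A *trimming rule* $s$ assigns to each design a measurable function $s(\pi):\Omega\to[0,1]$. Its effect and entropy are
$$\psi_s=\frac{\langle s(\pi)\mu\rangle}{\langle s(\pi)\rangle},\qquad H_s(\pi)=\langle\operatorname{ent}(s(\pi))\rangle .$$
Under consistency and no unmeasured confounding, $\psi_s$ is the mean potential outcome in the selected population. The smoothed trimmed effect of Branson et al. is the case $s(\pi)=\Phi\{(\pi-t)/\epsilon\}$, and $H_s$ is their entropy averaged over the window.

Rules may not depend on $\mu$. Otherwise Lyapunov's convexity theorem would replace any rule by a set with the same effect, chosen after looking at the outcomes.

A *score rule* has the form $s(\pi)=S_F\circ\pi$, where $F$ is the distribution of $\pi$ under $\nu$ and the function $S_F$ depends on $F$ in any way. This covers fixed thresholds, quantile thresholds, thresholds chosen as in Crump et al. under constant outcome variance, and smoothing parameters chosen by entropy.

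Fix $0<t_-<t_+\le B/4$. A rule is *protective* if, for every design,
$$s(\pi)=0\ \text{ on }\{\pi\le t_-\},\qquad s(\pi)=1\ \text{ on }\{\pi\ge t_+\}.$$
Between the two levels it is unrestricted.

### 2.3 Minimax Error at a Given Entropy

Fix $L\ge3/B$. Let $\Pi_0$ contain the designs with $\nu(\pi\ge t_+)\ge1/2$ that satisfy the margin condition
$$\nu(\pi\in I)\le L|I|\quad\text{for all intervals }I\subset[t_-,t_+].$$
Nuisance estimates $\widehat\pi\in\Pi$ and $\widehat\mu:\Omega\to[0,1]$ come from an independent sample and are treated as fixed. Let $\mathcal P(\widehat\pi,\widehat\mu)$ contain the laws with $\pi\in\Pi_0$, $\|\pi-\widehat\pi\|_2\le\delta$ and $\|\mu-\widehat\mu\|_2\le\delta$. The error of a rule is
$$R(s)=\sup_{\widehat\pi,\widehat\mu}\ \inf_{\widehat\psi}\ \sup_{P\in\mathcal P(\widehat\pi,\widehat\mu)}\mathbb E_P|\widehat\psi-\psi_s(P)|.$$
Each rule is therefore judged against its own estimand.

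Let $R^{\rm all}(H)$ be the infimum of $R(s)$ over protective rules with $\sup_{\Pi_0}H_s\le H$. Define $R^{\rm score}(H)$ in the same way over protective score rules. The constants $C$, $H_0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $h,B,L,t_-,t_+$.

## 3 Entropy and the Efficiency Bound

Let $V_s$ be the variance of the EIF of $\psi_s$, with $V_s=\infty$ if $\psi_s$ is not pathwise differentiable.

### 3.1 When the Entropy is Zero

**Theorem 1.** *Let $\mathcal C\subset\Pi$ be a convex set of designs, each bounded away from zero. Suppose that $s(\pi)$ is the indicator of a set of positive measure for every $\pi\in\mathcal C$. If $\psi_s$ is pathwise differentiable at every law with design in $\mathcal C$, then this set is the same for all $\pi\in\mathcal C$, up to null sets.*

The irregularity of trimming is thus not special to thresholding. It also affects rules that first smooth the score across covariates, or project it onto a working model. Such rules can be differentiable at smooth outcome regressions, but not at all bounded ones.

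### 3.2 When the Entropy is Small

Fix a law $P$ and a threshold $t$, and assume the following.

- **(B1)** The design is bounded away from $0$ and $B$, and has a positive continuous density $f$ near $t$. The functions $\bar\mu(r)=\mathbb E_\nu[\mu\mid\pi=r]$ and $\sigma^2(r)=\operatorname{Var}_\nu(\mu\mid\pi=r)$ are continuous at $t$.
- **(B2)** There is a uniform variable $\Xi$ on $(\Omega,\nu)$, independent of $\pi$, such that $\mu$ is a function of $(\pi,\Xi)$.
- **(B3)** As $\eta\to0$, $\ \omega(\eta):=\operatorname{ess\,sup}_x|\{u\in W:|\pi(u|x)-t|\le\eta\}|\to0$.

Condition (B2) holds whenever the conditional laws of $\nu$ given $\pi$ have no atoms. Condition (B3) holds, for example, for Normal treatment densities with variances in a compact subset of $(0,\infty)$.

Write $D=\nu(\pi>t)$, $\psi_t=\mathbb E_\nu[\mu\mid\pi>t]$ and $\kappa=tf(t)^2/(hD^2)$. A *profile* $G$ is either $\Phi$ or a distribution function with a continuous, compactly supported density. Define
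$$c(G)=\int G'^2\int\operatorname{ent}(G),\qquad c_*=\Big(\int_0^1\sqrt{\operatorname{ent}(p)}\,dp\Big)^2 .$$

**Theorem 2.** *Assume (B1)–(B3).*

1. *Take any sequence of score rules whose functions $S_F$, at the true $F$, are Lipschitz and converge to $\mathbb I(r>t)$ for each $r\ne t$. Then*
$$\liminf H_sV_s\ \ge\ c_*\,\kappa\,\sigma^2(t).$$
2. *For $s=G\{(\pi-t)/\epsilon\}$ with $t$ fixed, as $\epsilon\to0$,*
$$H_sV_s\to c(G)\,\kappa\,\big[\sigma^2(t)+\{\bar\mu(t)-\psi_t\}^2\big].$$
*If the threshold is instead defined by $\langle s\rangle=1-\gamma$, where the constant $1-\gamma$ equals $D$, then $H_sV_s\to c(G)\,\kappa\,\sigma^2(t)$.*
3. *We have $c(G)\ge c_*$, with equality exactly when $G'$ is proportional to $\sqrt{\operatorname{ent}(G)}$. Such a profile exists, so the bound in part 1 is attained.*

When $\sigma^2(t)>0$, halving the entropy therefore doubles the best attainable variance, to first order. Letting the threshold be a quantile helps: it removes the term $\{\bar\mu(t)-\psi_t\}^2$, and no other dependence on $F$ removes more.

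Numerical integration gives $c_*\approx0.684$ and $c(\Phi)\approx0.735$. The optimal profile reaches 0 and 1 at finite points, so it also excludes very small propensity scores exactly.

## 4 Entropy and Minimax Error

An efficiency bound does not show how accurately the nuisance functions must be estimated. Throughout this section $0\le H\le H_0$ and $n^{-1/2}\le\delta\le H_0$, for a sufficiently small constant $H_0>0$.

### 4.1 When the Rule Selects on the Propensity Score

**Theorem 3.** *With $\tilde H=\max(H,\delta^{2/3})$,*
$$R^{\rm score}(H)\asymp\frac1{\sqrt{n\tilde H}}+\frac{\delta^2}{\tilde H^2}.$$

The upper bound is attained by the one-step estimator of Branson et al., using a smooth compactly supported profile and $\epsilon\asymp\tilde H$. Their approach is thus rate-optimal among all score rules and all estimators.

The second term is negligible relative to the first exactly when $\delta=o(n^{-1/4}\tilde H^{3/4})$. Low entropy therefore tightens the usual $n^{-1/4}$ condition.

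### 4.2 When the Rule is Unrestricted

A general rule can treat subjects with equal scores differently, and this allows a polynomial improvement.

**Proposition 1.** *For every $\eta\in(0,1/16]$ there is a protective rule $s$ with the following properties. At every $\pi\in\Pi$, $\nu\{0<s(\pi)<1\}\le C\eta$, and there is a linear map $\dot s_\pi:L_2\to L_1$ of norm at most $C$ such that*
$$\|s(\pi+\Delta)-s(\pi)-\dot s_\pi\Delta\|_1+\|s(\pi+\Delta)-s(\pi)\|_2^2\le C\|\Delta\|_2^2/\eta$$
*whenever $\pi+\Delta\in\Pi$.*

This rule has entropy $O(\eta)$, while its efficiency bound on $\Pi_0$ stays bounded as $\eta\to0$. The trade-off of Theorem 2 thus fails for general rules.

The construction approximates the design by finitely many basis functions and then perturbs the threshold using coordinates that the approximation ignores. A sequence of finer corrections makes the rule exactly protective. The factor $1/\eta$ in the remainder cannot be improved, as the next result shows.

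**Theorem 4.**
$$R^{\rm all}(H)\asymp\frac1{\sqrt n}+\frac{\delta^2}{\max(H,\delta)}.$$
*The upper bound does not use the margin condition.*

At $H=0$, the best deterministic score rule has error of order $\delta^{2/3}$, and the best deterministic rule of any kind has error of order $\delta$. No deterministic protective rule admits a second-order guarantee. Comparing the two theorems with $n^{-1/2}$ gives the following.

**Corollary 1.** *Let $\delta=n^{-\alpha}$ with $1/4<\alpha<1/2$. Protective rules with entropy at most $H_n\le H_0$ can attain error $O(n^{-1/2})$ if and only if $\liminf H_nn^{2\alpha-1/2}>0$. Protective score rules can do so if and only if $\liminf H_n>0$.*

## 5 Discussion and Conclusion

Selection entropy was introduced as an aid to interpreting a tuning parameter. We have shown that it determines how accurately trimmed effects can be estimated. For score rules it governs both variance and bias. General rules can remove the variance cost, but a bias of order $\delta^2/\max(H,\delta)$ remains.

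In practice, these results support quantile thresholds and suggest that the shape of the smoother matters little for variance. They also show that the entropy should be chosen in light of the accuracy of the nuisance estimators.

There are several limitations. First, the rule in Proposition 1 marks what is possible, and we do not propose it for applications. Its population depends on fine features of the covariates and treatment, and its estimator uses the covariate distribution. Second, our minimax bounds allow arbitrary bounded outcome regressions, and smoothness assumptions can give faster rates. Finally, we used a box kernel with fixed bandwidth. Choosing the bandwidth and the entropy jointly remains open.

---

# SUPPLEMENTARY MATERIAL

Sections A, B and C prove Theorem 1, Theorem 2 and Proposition 1. Sections D and E prove the upper and lower bounds in Theorems 3 and 4.

Throughout, $g(\pi)=s(\pi)/\langle s(\pi)\rangle$, so that $\psi_s=\langle g(\pi)\mu\rangle$. When we vary a design, we hold fixed the law of $Y$ given $(X,A)$ and the law of $A$ given $X$ and $A\notin W$. The law of an observation is then affine in the design. Moving the design with bounded velocity $\xi$ has Fisher information
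$$\mathcal I(\xi)=h\Big\langle\frac{\xi^2}{\pi}\Big\rangle+\mathbb E\Bigg[\frac{\big(\int_W\xi(X,u)\,du\big)^2}{1-\int_W\pi(u|X)\,du}\Bigg].\tag{1}$$
The last denominator is at least $1/2$. The same expression is the $\chi^2$ divergence of the law with design $\pi+\xi$ from the law with design $\pi$.

## A Proof of Theorem 1

Take $\pi_0,\pi_1\in\mathcal C$. Let $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$, and let $E_\tau$ be the selected set. For any measurable $\mu$ with values in $[1/4,3/4]$, Bernoulli outcomes give a path with bounded score. By assumption and linearity, $\tau\mapsto\langle g(\pi_\tau)\mu\rangle$ is therefore differentiable on $[0,1]$ for every bounded $\mu$.

Fix $\tau$ and $\tau_k\to\tau$, and put $q_k=\{g(\pi_{\tau_k})-g(\pi_\tau)\}/(\tau_k-\tau)$. A sequence in $L_1$ whose integrals against every bounded function converge is uniformly integrable, by the uniform boundedness and Vitali–Hahn–Saks theorems. On $E_{\tau_k}\triangle E_\tau$ we have $|q_k|\ge1/|\tau_k-\tau|$. Hence
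$$\frac{\nu(E_{\tau_k}\triangle E_\tau)}{|\tau_k-\tau|}\le\Big\langle|q_k|\,\mathbb I\big(|q_k|\ge|\tau_k-\tau|^{-1}\big)\Big\rangle\to0 .$$
Thus $\tau\mapsto\nu(E_\tau\triangle E_0)$ has derivative zero everywhere, and $\nu(E_1\triangle E_0)=0$. ∎

## B Proof of Theorem 2

**Part 1.** We use paths that leave $F$ exactly unchanged, so that the function $S=S_F$ does not change either.

Let $I=[t-\eta,t+\eta]$ with $\eta$ small. Take a smooth function $b(r,z)$ on $I\times[0,1]$ that vanishes for $r$ near the ends of $I$ and satisfies $\int_0^1b(r,z)\,dz=0$. On $\{\pi\in I\}$ define $\pi_\tau\in I$ by
$$F(\pi_\tau)-\tau b(\pi_\tau,\Xi)=F(\pi),$$
and set $\pi_\tau=\pi$ elsewhere. For small $\tau$, the left side is strictly increasing in $\pi_\tau$. For $r\in I$, independence gives $\nu(\pi_\tau\le r\mid\Xi)=F(r)-\tau b(r,\Xi)$. Averaging over $\Xi$ shows that $\pi_\tau$ has distribution $F$.

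The velocity at zero is $\xi=b(\pi,\Xi)/f(\pi)$. By dominated convergence, the derivative of $\psi_s$ is $\langle\mu S'(\pi)\xi\rangle/\langle s\rangle$. By (1) and Cauchy–Schwarz, $\mathcal I(\xi)\le h\{1+2B\omega(\eta)\}\langle\xi^2/\pi\rangle$. The information inequality gives
$$V_s\ge\frac{\langle\mu S'(\pi)\xi\rangle^2}{h\{1+2B\omega(\eta)\}\langle s\rangle^2\langle\xi^2/\pi\rangle}.$$

These velocities are $L_2$-dense among functions of $(\pi,\Xi)$ that vanish off $\{\pi\in I\}$ and have mean zero given $\pi$. By (B2) we may therefore take $\xi=\mathbb I(\pi\in I)\,\pi S'(\pi)\{\mu-\bar\mu(\pi)\}$. This yields
$$V_s\ge\frac{\int_Ir\,\sigma^2(r)f(r)S'(r)^2\,dr}{h\{1+2B\omega(\eta)\}\langle s\rangle^2}.$$
Also $H_s\ge\int_I\operatorname{ent}(S)f$, and
$$\int_IS'^2\int_I\operatorname{ent}(S)\ge\Big(\int_IS'\sqrt{\operatorname{ent}(S)}\Big)^2=\Big(\int_{S(t-\eta)}^{S(t+\eta)}\sqrt{\operatorname{ent}(p)}\,dp\Big)^2.\tag{2}$$
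Along the sequence of rules, the right side tends to $c_*$ and $\langle s\rangle\to D$. Bound $r\sigma^2f$ and $f$ by their infima over $I$, take the limit, and then let $\eta\to0$.

**Part 2.** Write $S(r)=G\{(r-t_\epsilon)/\epsilon\}$. In both cases $t_\epsilon\to t$. By the chain rule, and the implicit function theorem in the quantile case, the EIF is
$$\frac{K(A)}{\langle s\rangle}\Big\{(\mu-\lambda)S'(\pi)+\frac{S(\pi)}{\pi}(Y-\mu)\Big\},$$
centered given $X$. Here $\lambda=\psi_s$ for a fixed threshold, and $\lambda=\langle\mu S'(\pi)\rangle/\langle S'(\pi)\rangle$ for a quantile. These are the influence functions of Branson et al. (2023, Section 3), without the bounded term due to an unknown covariate law. The two values of $\lambda$ converge to $\psi_t$ and $\bar\mu(t)$.

The outcome term is bounded. For $\varphi=K(A)(\mu-\lambda)S'(\pi)$, a change of variables gives
$$\epsilon\,\mathbb E\varphi^2=\frac{tf(t)}h\big[\sigma^2(t)+\{\bar\mu(t)-\lambda\}^2\big]\int G'^2+o(1).$$
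For each fixed $\eta$, $\varphi$ tends to zero uniformly off $\{|\pi-t|\le\eta\}$. Cauchy–Schwarz then gives $\mathbb E[\mathbb E(\varphi|X)^2]\le2B\omega(\eta)\mathbb E\varphi^2+o(1)$, so the centering is negligible by (B3). Finally, $H_s/\epsilon\to f(t)\int\operatorname{ent}(G)$. Multiplying the limits proves the claim.

**Part 3.** Apply (2) on the real line, together with the equality condition in Cauchy–Schwarz. Since $\int_0^1\operatorname{ent}(p)^{-1/2}dp<\infty$, the function $p\mapsto\int_{1/2}^p\operatorname{ent}^{-1/2}$ maps $[0,1]$ onto a bounded interval. Its inverse, extended by 0 and 1, is a profile attaining equality. ∎

## C Proof of Proposition 1

Let $v$ be the affine rescaling of $\pi$ that sends $t_\pm$ to $\pm7$. We define the rule for all $v\in L_2(\nu)$. Dots denote derivatives along a line $v+\tau\Delta$ with $\|\Delta\|_2=1$.

### C.1 An approximation and an independent perturbation

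The space $(\Omega,\nu)$ carries independent standard Normal variables $Z_1,Z_2,\dots$ that generate its $\sigma$-field up to null sets. Let $e_1,e_2,\dots$ enumerate the normalized products of Hermite polynomials in these variables. They form an orthonormal basis.

Choose $i_0<i_1<\cdots$ such that $e_1,\dots,e_k$ involve only variables $Z_i$ with $i<i_k$, and put $\Gamma_k=Z_{i_k}$. Then $(\Gamma_l)_{l\ge k}$ is independent of $\mathcal F_k=\sigma(e_1,\dots,e_k)$.

Write $v=\sum_{k\ge1}c_ke_k$, set $c_0=1$, and let $T_k=\sum_{l\ge k}c_l^2$. Fix a smooth nondecreasing $\chi$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $0<\epsilon\le1/16$ define
$$f=\sum_{k\ge1}\chi\Big(\frac{T_k}{\epsilon^2}-3\Big)c_ke_k,\qquad z_k=\Big\{1-\chi\Big(\frac{T_{k+1}}{\epsilon^2}-1\Big)\Big\}\tanh\frac{c_k}\epsilon\quad(k\ge0),$$
and
$$\Theta=\sum_{k\ge0}\frac{z_k}{\|z\|_{\ell_2}}\Gamma_k,\qquad U=\Phi(\Theta).$$
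Let $k^*$ be the last index with $T_k>\tfrac52\epsilon^2$, and write $\mathcal F=\mathcal F_{k^*}$.

**Lemma 1.** *The functions $f,\dot f,\ddot f$ are $\mathcal F$-measurable, and $U$ is uniform and independent of $\mathcal F$. Moreover,*
$$\|f-v\|_2\le2\epsilon,\quad\|\dot f\|_2\le C,\quad\|\ddot f\|_2\le\frac C\epsilon,\quad\mathbb E_\nu\big[\dot U^2+|\ddot U|\ \big|\ \mathcal F,U\big]\le\frac C{\epsilon^2}.$$

*Proof.* We have $T_{k^*+1}<3\epsilon^2$ and $T_{k^*}>2\epsilon^2$, and both inequalities persist in a neighborhood of $v$. In that neighborhood, $f$ involves only indices $k\le k^*$, and $z$ involves only indices $k\ge k^*$. So $f$ and its derivatives are $\mathcal F$-measurable, while $\Theta$ and its derivatives are jointly Gaussian and independent of $\mathcal F$.

The coefficients with $T_k\le4\epsilon^2$ have sum of squares at most $4\epsilon^2$, which bounds $\|f-v\|_2$. Next, $|\dot T_k|\le2\sqrt{T_k}$ and $|\ddot T_k|\le2$, and higher derivatives vanish. Each cutoff factor therefore has $i$th derivative $O(\epsilon^{-i})$, which is zero unless the relevant tail sum is at most $4\epsilon^2$. The product rule gives $\|f^{(i)}\|_2\le C\epsilon^{1-i}$ for $1\le i\le3$.

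Similarly, $\sum_{k\ge k^*}\tanh^2(c_k/\epsilon)\le7/2$, and the $i$th derivative of the sequence $(\tanh(c_k/\epsilon))_k$ has $\ell_2$ norm $O(\epsilon^{-i})$. Hence $\|z^{(i)}\|\le C\epsilon^{-i}$ for $0\le i\le3$.

Let $k'$ be the last index with $T_k>\epsilon^2$. The cutoff factor in $z_k$ equals one for $k\ge k'$, so
$$\|z\|^2\ge\tanh^2(1)\sum_{k\ge k'}\min(1,c_k^2/\epsilon^2)\ge\tanh^2(1).$$
Thus $\Theta$ is a well-defined standard Normal variable, and $z/\|z\|$ obeys the same derivative bounds as $z$.

Given $\Theta$, the variable $\dot\Theta$ has mean zero and variance $O(\epsilon^{-2})$. The variable $\ddot\Theta$ has mean $O(\epsilon^{-2}|\Theta|)$ and variance $O(\epsilon^{-4})$. The last claim now follows from $\dot U=\phi(\Theta)\dot\Theta$ and $\ddot U=\phi'(\Theta)\dot\Theta^2+\phi(\Theta)\ddot\Theta$, where $\phi=\Phi'$. ∎

### C.2 The rule

Let $J$ be the largest integer with $16^J\eta\le1$. For $1\le j\le J$, let $(f_j,U_j)$ be as above with $\epsilon_j=16^{-j}$, and put
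$$y_j=f_j+2^{-j}U_j,\qquad\theta_j=5(1-2^{-j}),\qquad\eta_j=8^j\eta\le2^{-j}.$$
Set $y_{J+1}=v$, $\theta_{J+1}=6$ and $\eta_{J+1}=1$. Starting from $s_0=0$, define
$$s_j=s_{j-1}+(1-s_{j-1})\,\chi\Big(\frac{y_j-\theta_j}{\eta_j}\Big)-s_{j-1}\,\chi\Big(\frac{-y_j-\theta_j}{\eta_j}\Big),$$
and let $s=s_{J+1}$.

Each $s_j$ lies in $[0,1]$. It equals 1 if $y_j\ge\theta_j+\eta_j$, and 0 if $y_j\le-\theta_j-\eta_j$. The last stage therefore makes $s$ protective.

Let $E_1=\Omega$, let $E_j=\{|f_j-f_{j-1}|\ge2^{-j}\}$ for $2\le j\le J$, and let $E_{J+1}=\{|v-f_J|\ge1\}$. Define
$$F_j=E_j\cap\{\theta_j\le|y_j|\le\theta_j+\eta_j\}.$$
We claim that off $F_j$, the function $s_j$ of $(y_1,\dots,y_j)$ agrees locally with $0$, $1$ or $s_{j-1}$.

This is immediate if $|y_j|$ is outside the displayed band. Otherwise we are off $E_j$. For $j\le J$ this gives $|y_j-y_{j-1}|<3\cdot2^{-j}$, while $\theta_j-\theta_{j-1}=5\cdot2^{-j}$. So $y_{j-1}$ has the sign of $y_j$, and $|y_{j-1}|>\theta_{j-1}+\eta_{j-1}$. The same holds for $j=J+1$, because then $|f_J|>5$. Stage $j-1$ has thus already set the value toward which stage $j$ would move, which proves the claim.

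It follows that $s\in\{0,1\}$ off $\bigcup_jF_j$. Also, $s$ is a smooth function, with bounded derivatives, of $v$ and finitely many $f_j,\Theta_j$. These are twice continuously differentiable in $L_2$ along lines, so $s$ is twice continuously differentiable in $L_1$.

Put $b_j=\mathbb I_{F_j}|\dot y_j|/\eta_j$. The recursion is affine in $s_{j-1}$ with slope in $[0,1]$, so the chain rule and induction give
$$|\dot s|\le C\sum_jb_j,\qquad|\ddot s|\le C\Big(\sum_jb_j\Big)^2+C\sum_j\mathbb I_{F_j}\frac{|\ddot y_j|}{\eta_j}.\tag{3}$$

### C.3 Summing the stages

Fix $j\le J$. The index $k^*$ is nondecreasing in $j$, so $E_j$ is measurable with respect to the $\sigma$-field $\mathcal F$ of stage $j$. Chebyshev's inequality gives $\nu(E_j)\le C64^{-j}$. Given $\mathcal F$, the variable $|y_j|$ falls in its band with probability at most $2^{j+1}\eta_j$. Lemma 1 then yields
$$\begin{aligned}
\nu(F_j)&\le2^{j+1}\eta_j\,\nu(E_j)\le C4^{-j}\eta,\\
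\|b_j\|_2^2&\le C2^j\eta_j^{-1}\{1+4^{-j}\nu(E_j)\epsilon_j^{-2}\}\le C4^{-j}/\eta,\\
\langle\mathbb I_{F_j}|\ddot y_j|\rangle/\eta_j&\le C2^j\{\nu(E_j)^{1/2}\epsilon_j^{-1}+2^{-j}\nu(E_j)\epsilon_j^{-2}\}\le C4^j .
\end{aligned}$$
In particular, $\|b_j\|_1\le\nu(F_j)^{1/2}\|b_j\|_2\le C4^{-j}$.

At the last stage, $\nu(F_{J+1})\le4\epsilon_J^2\le C\eta^2$, $\|b_{J+1}\|_2\le1$ and $\ddot y_{J+1}=0$. Summing over stages, and using (3) and $4^J\le\eta^{-1/2}$, we obtain
$$\nu(0<s<1)\le C\eta,\qquad\|\dot s\|_1\le C,\qquad\|\dot s\|_2^2+\|\ddot s\|_1\le C/\eta .$$
These bounds hold at every $v$, and $\dot s$ is linear in the direction. Integrating along the line proves the proposition. ∎

## D Upper Bounds in Theorems 3 and 4

**Lemma 2.** *Let $s$ be protective and $\kappa_1,\kappa_2\ge1$. Suppose that for each $\widehat\pi$ within distance $\delta$ of a design in $\Pi_0$ there is a linear map $\dot s:L_2\to L_1$ of norm at most $\kappa_1$ such that, for all $\pi\in\Pi_0$ with $\|\pi-\widehat\pi\|_2\le\delta$,*
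$$\|s(\pi)-s(\widehat\pi)-\dot s(\pi-\widehat\pi)\|_1\le\kappa_2\delta^2,\qquad\|s(\pi)-s(\widehat\pi)\|_2\le\kappa_2\delta .$$
*Then $R(s)\lesssim\kappa_1n^{-1/2}+\kappa_2\delta^2$.*

*Proof.* Let $\widehat s=s(\widehat\pi)$. Let $\rho\in L_2$ represent the functional $\Delta\mapsto\langle\widehat\mu\,\dot s\Delta\rangle$, so that $\|\rho\|_2\le\kappa_1$. Estimate the numerator of $\psi_s$ by
$$\langle\widehat\mu\widehat s-\rho\widehat\pi\rangle+\mathbb P_n\Big[K(A)\Big\{\rho+\frac{\widehat s}{\widehat\pi}(Y-\widehat\mu)\Big\}\Big],$$
with $0/0=0$. Since $\widehat s/\widehat\pi\le1/t_-$, the variance is at most $B(\kappa_1+1/t_-)^2/(nh)$. The bias is
$$-\big\langle\widehat\mu\{s(\pi)-\widehat s-\dot s(\pi-\widehat\pi)\}\big\rangle+\big\langle\{\widehat s\pi/\widehat\pi-s(\pi)\}(\mu-\widehat\mu)\big\rangle,$$
which is at most $(2\kappa_2+1/t_-)\delta^2$ in absolute value.

Estimate the denominator in the same way, with $Y$ and $\widehat\mu$ replaced by 1. Truncate it to $[1/2,1]$, which contains the true value, and take the ratio. ∎

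**Score rules.** Let $t=(t_-+t_+)/2$, and let $G$ be a smooth profile whose density is supported on $[-1,1]$. Take $S(r)=G\{(r-t)/\epsilon\}$ with $\epsilon=\tilde H/(2L)$. The margin condition bounds the entropy by $\tilde H$. It also gives
$$\nu(|\widehat\pi-t|\le\epsilon)\le4L\epsilon+\delta^2/\epsilon^2\lesssim\epsilon .$$
Lemma 2 therefore applies with $\dot s\Delta=S'(\widehat\pi)\Delta$, $\kappa_1\lesssim\epsilon^{-1/2}$ and $\kappa_2\lesssim\epsilon^{-2}$. This proves the bound when $H\ge\delta^{2/3}$.

When $H<\delta^{2/3}$, use the rule $\mathbb I(\pi>t)$ with the same estimator. The estimand changes by $O(\epsilon)=O(\delta^2/\tilde H^2)$.

Replacing the integrals over $x$ by sample averages gives the estimator of Branson et al. This leaves the bias unchanged and adds variance $O(\kappa_1^2/n)$.

**All rules.** Take the rule of Proposition 1 with $\eta$ a small multiple of $\max(H,\delta)$. Lemma 2 applies with $\kappa_1\lesssim1$ and $\kappa_2\lesssim1/\eta$, which proves the bound when $H\ge\delta$.

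When $H<\delta$, use the protective rule $\mathbb I\{s(\pi)>1/2\}$ with the same estimator. It has zero entropy, and its effect differs from $\psi_s$ by $O(\delta)$. ∎

The EIF for the rule of Proposition 1 is $K(A)\{\rho+s(Y-\mu)/\pi\}/\langle s\rangle$, centered given $X$, where $\rho$ now represents $\Delta\mapsto\langle(\mu-\psi_s)\dot s_\pi\Delta\rangle$. Its variance is bounded uniformly in $\eta$, as stated in Section 4.2.

## E Lower Bounds in Theorems 3 and 4

Fix a protective rule with entropy at most $H$ on $\Pi_0$. Estimators may be assumed to take values in $[0,1]$. Since $\min(p,1-p)\le\operatorname{ent}(p)/2$,
$$\|s(\pi)-\mathbb I\{s(\pi)>1/2\}\|_1\le H/2\qquad(\pi\in\Pi_0).\tag{4}$$

### E.1 Stability under random perturbations

Divide $[0,1]^d$ into $N$ equal strata according to $x_1$. We view a vector $\zeta\in\{-1,0,1\}^N$ as a function that is constant on each stratum.

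**Lemma 3.** *Suppose that $\bar\pi+\zeta\xi\in\Pi_0$ for all $\zeta\in\{-1,0,1\}^N$. Suppose also that the $\nu$-average of $\xi^2$ over each stratum is at most $m\delta^2$, where $m$ divides $N$. Then, for independent fair signs $\zeta$,*
$$\Lambda:=\|\mathbb E_\zeta\, g(\bar\pi+\zeta\xi)-g(\bar\pi)\|_1\le m\{4R(s)+2n^2/N\}.$$

*Proof.* Split the strata into $m$ equal groups. Let $\pi^{(i)}$ use the random signs in the first $i$ groups, and zero in the others. Condition on the first $i-1$ groups, and let $\mathbb E_i$ average over the $i$th.

Take $\widehat\pi=\pi^{(i-1)}$, and let $\widehat\mu=\mu$ be the indicator of $\{\mathbb E_ig(\pi^{(i)})>g(\widehat\pi)\}$. Every realization of $\pi^{(i)}$ is within $\delta$ of $\widehat\pi$, and
$$\mathbb E_i\psi_s(\pi^{(i)})-\psi_s(\widehat\pi)=\tfrac12\|\mathbb E_ig(\pi^{(i)})-g(\widehat\pi)\|_1 .$$

If the $n$ covariates fall in distinct strata, the mixture over signs gives the data the same conditional law as $\widehat\pi$ does. The expectations of any estimator under these two laws therefore differ by at most $n^2/N$. Absolute bias is at most mean absolute error, so the last display is at most $2R(s)+n^2/N$. Average over the conditioning and sum over $i$. ∎

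### E.2 All rules

The bound $R(s)\gtrsim n^{-1/2}$ follows from Le Cam's two-point inequality, using Bernoulli outcomes with constant means $1/2\pm n^{-1/2}/4$.

For the other term, put
$$\bar H=\max(H,\delta),\quad M=\Big\lfloor\frac{t_-}{4B\bar H}\Big\rfloor,\quad\beta=\frac1{4M},\quad w=2B\beta\asymp\bar H .$$
We take $H_0$ small enough that $w<t_-$.

Let $q$ be the triangle wave of period 1 and range $[0,B]$. For each stratum $j$, draw a phase $\vartheta_j$ uniformly from $\beta\mathbb Z/\mathbb Z$ and a fair sign $\zeta_j$, all independently. For $x$ in stratum $j$, set
$$\pi_k(u|x)=q(u/h+\vartheta_j+2k\beta\zeta_j),\qquad k=0,\dots,M .$$
Each $\pi_k$ is uniform on $[0,B]$ under $\nu$, and $\pi_M=B-\pi_0$. Because $s$ is protective,
$$\frac{t_-}B\le\|s(\pi_M)-s(\pi_0)\|_1\le\sum_{k<M}\|s(\pi_{k+1})-s(\pi_k)\|_1 .\tag{5}$$

Fix $k$. The midpoint phases $\vartheta_j'=\vartheta_j+(2k+1)\beta\zeta_j$ are independent of $\zeta$. Condition on them, write $z=u/h+\vartheta_j'$, and define
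$$\bar\pi=\frac{q(z+\beta)+q(z-\beta)}2,\qquad\xi=\frac{q(z+\beta)-q(z-\beta)}2 .$$
Then $\pi_{k+1}=\bar\pi+\zeta\xi$, $\pi_k=\bar\pi-\zeta\xi$ and $|\xi|\le w$. The design $\bar\pi$ differs from $q(z)$ only where both are within $w$ of $0$ or of $B$. All designs required by Lemma 3 therefore lie in $\Pi_0$, and the lemma applies with $m=\lceil w^2/\delta^2\rceil$.

Abbreviate $s^\zeta=s(\bar\pi+\zeta\xi)$, $D^\zeta=\langle s^\zeta\rangle$ and $\bar D=\langle s(\bar\pi)\rangle$, and let $E=\{s(\bar\pi)>1/2\}$. On $\{\bar\pi\ge t_++w\}$, which has measure at least $1/2$, both $s^\zeta$ and $s(\bar\pi)$ equal one. Hence $|\mathbb E_\zeta(1/D^\zeta)-1/\bar D|\le2\Lambda$.

The difference $s^\zeta-\mathbb I_E$ is nonpositive on $E$ and nonnegative off $E$, whatever the value of $\zeta$. So averaging over $\zeta$ causes no cancellation. Using $D^\zeta\le1$, $\bar D\ge1/2$ and (4),
$$\mathbb E_\zeta\|s^\zeta-\mathbb I_E\|_1\le\Big\|\mathbb E_\zeta\frac{s^\zeta-\mathbb I_E}{D^\zeta}\Big\|_1\le\Lambda+\frac{\|s(\bar\pi)-\mathbb I_E\|_1}{\bar D}+2\Lambda\le H+3\Lambda .$$

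This bound applies to both $s(\pi_k)$ and $s(\pi_{k+1})$. Take expectations in (5), apply Lemma 3, and let $N\to\infty$ through multiples of $m$. This gives
$$t_-/B\le2M\{H+12\,m\,R(s)\}.$$
Since $2MH\le t_-/(2B)$ and $m\lesssim\bar H^2/\delta^2$, we conclude that $R(s)\gtrsim1/(Mm)\gtrsim\delta^2/\bar H$. This proves Theorem 4. ∎

### E.3 Score rules

Let $\bar\pi(u|x)=B(u-a+h/2)/h$, which is uniform on $[0,B]$, and let $S$ be the function that the rule uses at this distribution. Put $w=4B\tilde H$, with $H_0$ small enough that $w\le t_-/4$. For $E=\{S>1/2\}\subset[0,B]$, inequality (4) gives
$$\int_0^B|S-\mathbb I_E|\le w/8.\tag{6}$$
Because the rule is protective,
$$\int_{t_--w}^{t_++w}\{\mathbb I_E(r+w)-\mathbb I_E(r-w)\}\,dr=2w .$$
So there is a set $Q\subset[t_--w,t_++w]$ of measure $w$ with $Q+w\subset E$ and $Q-w\subset E^c$.

*The variance term.* Form $\pi'$ from $\bar\pi$ by exchanging the values $r-w$ and $r+w$ for each $r\in Q$. This preserves the distribution of the design, and hence preserves $S$. By construction and (6),
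$$\|\pi'-\bar\pi\|_2^2=8w^3/B,\qquad\|g(\pi')-g(\bar\pi)\|_1\ge w/B .$$
Every design on the segment between $\bar\pi$ and $\pi'$ has a distribution with density at most $3/B$, and lies in $\Pi_0$. All altered values are at least $t_-/2$.

Divide the segment into $O(\sqrt n\,w^{3/2})$ steps of length at most $cn^{-1/2}$, for a small constant $c\le1$. This is possible because $w^{3/2}\gtrsim\delta\ge n^{-1/2}$. By (1), the samples generated by two consecutive designs have total variation distance at most $1/2$.

For such a pair $\pi_1,\pi_2$, take $\widehat\pi=\pi_1$ and $\widehat\mu=\mu=\mathbb I\{g(\pi_2)>g(\pi_1)\}$. Le Cam's inequality gives $\|g(\pi_2)-g(\pi_1)\|_1\le8R(s)$. Summing over the steps yields $R(s)\gtrsim(nw)^{-1/2}$.

*The bias term.* Take $N$ even, and let $\xi=0$ where $x_1\ge1/2$. In every other stratum, let $\xi=w\,\mathbb I_Q(\bar\pi)$ on one half of the stratum and $\xi=-w\,\mathbb I_Q(\bar\pi)$ on the other half. Lemma 3 applies with $m=\lceil w^3/(B\delta^2)\rceil\lesssim w^3/\delta^2$.

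The distribution of $\bar\pi+\zeta\xi$ is the same for all $\zeta\in\{-1,1\}^N$. Hence $g(\bar\pi+\zeta\xi)=g_1\circ(\bar\pi+\zeta\xi)$ for a single function $g_1$. Likewise $g(\bar\pi)=g_0\circ\bar\pi$, where $g_0=S/\langle s(\bar\pi)\rangle$.

Write $(\mathsf Ag)(r)=\{g(r+w)+g(r-w)\}/2$. Considering $x_1\ge1/2$ and $x_1<1/2$ separately,
$$2B\Lambda\ \ge\ \int_0^B|g_1-g_0|+\int_Q|\mathsf Ag_1-g_0|\ \ge\ \int_Q|\mathsf Ag_0-g_0|\ \ge\ \int_Q|\mathsf AS-S| .$$
On $Q$ we have $|\mathsf A\mathbb I_E-\mathbb I_E|=1/2$, so (6) shows that the last integral is at least $w/4$. Letting $N\to\infty$ in Lemma 3 gives $R(s)\gtrsim w/m\gtrsim\delta^2/w^2$. Together with the variance term, this proves Theorem 3. ∎
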